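# Waiting Lists under Budget and Coverage Constraints: The Exact Price of Ranking Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study treatment allocation under a minimum coverage requirement when units must be ranked before the budget is known. For nonnegative treatment effects, we show that a single list meets the requirement and matches the optimal welfare at every budget, provided that it may spend 4/3 of that budget plus the cost of two units. The factor 4/3 cannot be lowered, whereas ranking by cost-effectiveness admits no finite factor. More generally, a list can always deliver a share $\gamma$ of the required coverage and a share $\eta$ of the optimal welfare with $\alpha\ge\max\{\gamma,\eta\}$ times the budget if and only if
$$\sqrt{\alpha-\gamma}+\sqrt{\alpha-\eta}\ge\sqrt{\alpha}.$$
We determine this frontier for every bound on cost heterogeneity and attain it by linear programming. We also find the exact factor for a menu of $m$ lists, which is $1+(2\ln2-1+o(1))/m$.

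## 1 Introduction

Many public programs are run through waiting lists. Applicants are put in order, the order is published, and people are admitted from the top until the money runs out. The list can be drawn up before the appropriation is known, and additional funds never remove anyone who has been admitted.

When the budget is the only constraint, this practice loses almost nothing, because ranking by benefit per unit of cost is optimal at all budgets up to one unit. Now consider a health authority that must also enrol a minimum number of patients. With little money, it can reach that number only by enrolling patients who are cheap to treat. With more money, it would prefer to replace them by costlier patients who gain more. The optimal allocations are no longer nested, so no list reproduces them.

Cerulli (2026) studies this allocation problem at a fixed budget. He shows that the optimum is an affine threshold rule, and that the cost-effectiveness list, called *rank-and-cut* (RC), departs from it when costs are heterogeneous and coverage binds. This suggests a question: **how much of the failure of RC comes from ranking by the ratio, and how much from using a fixed ranking at all?**

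We measure the failure by the factor by which a list must exceed the budget to meet the coverage requirement and match the optimal welfare. If the largest cost is at most $\kappa$ times the smallest, the exact worst-case factors are as follows.

| Rule | Cost ratio at most $\kappa$ | Arbitrary costs |
|---|---|---|
| Rank-and-cut | $\kappa$ | unbounded |
| Best list chosen without knowing the coverage level | $2-1/\kappa$ | $2$ |
| Best list chosen knowing the coverage level | $\kappa^2/(\kappa^2-\kappa+1)$ for $\kappa\le2$, then $4/3$ | $4/3$ |

There are three main results. First, we determine the whole trade-off between spending, coverage and welfare for one list (Theorem 1). Second, we show that, for fractional allocations and arbitrary costs, the same trade-off holds under any convex requirement, such as quotas on overlapping groups (Theorem 2). Third, we determine the exact factor when the agency may prepare $m$ lists (Theorem 3). It is about $1.177$ for two lists and $1.121$ for three.

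Section 2 discusses earlier work and Section 3 states the problem. Section 4 treats lists that ignore the coverage level. Section 5 gives a Lagrangian description of lists, which Section 6 uses to find the best one. Section 7 treats menus, and Section 8 concludes. The Appendix works through an example.

## 2 Related Literature

Welfare-maximizing treatment rules are studied by Manski (2004) and Kitagawa and Tetenov (2018), and under a budget by Bhattacharya and Dupas (2012). The optimality of the ratio ranking for divisible units is due to Dantzig (1957). Our model, and the observation that coverage breaks this ranking, come from Cerulli (2026). Gilster and Tang (2026) compare nested and re-optimized allocations in a different setting, that of multi-level treatments.

The closest work in optimization concerns knapsacks of unknown capacity. Megow and Mestre (2013) compute nearly instance-optimal orderings. Disser, Klimm, Megow and Stiller (2017) obtain a tight factor of 2 in value when items that do not fit may be skipped. In those models the loss comes from large items and vanishes when items are small. Chrobak, Kenyon, Noga and Young (2008) measure nested solutions, as we do, by the extra resources they need. Gupta, Moondra and Singh (2023) study small menus of solutions for families of objectives.

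Several of our constants have appeared in other problems:

- Feng, Niazadeh and Saberi (2021) obtain the ratio $3/4$ for two-stage matching. For that model, Jin and Ma (2022) find a robustness–consistency curve with the same equation as our frontier at $\alpha=1$. We know of no reduction between their problem and ours.
- The function $x^2/(x^2-x+1)$, with maximum $4/3$, governs the randomized decision whether to test a job in Dürr, Erlebach, Megow and Meißner (2020). Our two-type example has the same arithmetic.
- The constant $2-1/\kappa$ is the reciprocal of the two-fare booking ratio of Ball and Queyranne (2009).

Our rounding step is a form of the pairwise rounding of Ageev and Sviridenko (2004).

For the present problem, the only guarantee we know that follows from standard arguments is the factor 2 obtained by interleaving the cost and ratio rankings. The loss studied here persists when units are arbitrarily small.

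## 3 The waiting-list problem

### 3.1 Setup

There are $n$ units. Unit $i$ has a value $v_i$, its known or estimated treatment effect, and a cost $w_i>0$. We write $w_{\max}$ for the largest cost and let $\kappa$ be an upper bound on $w_{\max}/\min_iw_i$.

**Assumption 1 (No harm).** $v_i\ge0$ for all $i$.

Remark 2 shows that this assumption cannot be dropped. Units are indexed so that
$$v_1/w_1\ge v_2/w_2\ge\dots\ge v_n/w_n.$$
For $z\in[0,1]^n$, put $v(z)=\sum_iv_iz_i$, $w(z)=\sum_iw_iz_i$ and $|z|=\sum_iz_i$. Sets are identified with their indicator vectors. We write $\bar v=\sum_iv_i$ and $a_+=\max\{a,0\}$.

Given a coverage level $K\in\{1,\dots,n\}$, let $P=\{z\in[0,1]^n:|z|\ge K\}$. A budget $W$ is *feasible* if it pays for the $K$ cheapest units. Our benchmark is
$$\mathrm{OPT}(W)=\max\{v(z):z\in P,\ w(z)\le W\},$$
which is at least the value of the best 0–1 allocation.

### 3.2 Lists and their guarantees

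**Definition 1 (Serving a budget).** A *list* is an ordering of the units. Let $\gamma,\eta\in(0,1]$. A list $(\alpha,\gamma,\eta)$-*serves* the budget $W$ if it has a prefix $T$ with
$$|T|\ge\gamma K,\qquad v(T)\ge\eta\,\mathrm{OPT}(W),\qquad w(T)\le\alpha W+2w_{\max}.$$
A prefix satisfying the first two inequalities is *adequate* for $W$. Unless stated otherwise, $\gamma=\eta=1$, and we call $\alpha$ the *factor*.

By Assumption 1, the agency can simply take the longest prefix that costs at most $\alpha W+2w_{\max}$.

Each lower bound below uses finitely many fixed types of units, replicated arbitrarily often. It exhibits a budget $W$ of order $n$ at which every adequate prefix costs at least $\alpha W$. It therefore excludes every smaller factor, even if $2w_{\max}$ is replaced by an $o(n)$ term.

We write $\mathcal T(x,N)$ for the population with $N$ *cheap* units $(w,v)=(1,0)$ and $N$ *costly* units $(w,v)=(x,x)$.

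## 4 Lists that ignore the coverage level

RC uses neither $W$ nor $K$. We first compare it with the best list having this property.

**Proposition 1 (Coverage-blind lists).**

*(a) RC serves every feasible budget with factor $\kappa$.*

*(b) Some list serves every feasible budget, for all $K$ simultaneously, with factor $2-1/\kappa$.*

*Neither factor can be lowered.*

*Proof.* (a) The first $K$ units cost at most $Kw_{\max}\le\kappa W$. By Dantzig's rule, the shortest prefix of value at least $\mathrm{OPT}(W)$ costs at most $W+w_{\max}$. Take the longer of these prefixes. Conversely, in $\mathcal T(\kappa,K)$ with $W=K$, the first $K$ units of RC cost $\kappa W$.

(b) Put $\beta=1-1/\kappa$, $\alpha=1+\beta$ and $a_i=w_1+\dots+w_{i-1}$. Build the list one unit at a time. Let $T$ be the current prefix and $i$ the smallest index outside it. If $\alpha a_i\le w(T)$, append $i$ (a *ratio step*). Otherwise append the cheapest remaining unit, breaking ties by index (a *cost step*).

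The units listed before $i$ cost at most $\alpha a_i+w_{\max}$. This is clear if no cost step precedes $i$. Otherwise, let $i'\le i$ be the smallest missing index at the start of the last such step. The cost in question is then at most $\alpha a_{i'}+w_{\max}+(a_i-a_{i'})$. Hence all units with $a_i\le W$ lie in a prefix of cost at most $\alpha W+2w_{\max}$, and their value is at least $\mathrm{OPT}(W)$.

For coverage, let $X$ be the $K$ cheapest units and $T$ the first $K-1$ listed units. Let $A$ be the total cost of the ratio steps in $T$. All cost steps in $T$ select from $X$, and $|T\setminus X|<|X\setminus T|$. Thus
$$w(T)=w(X)-w(X\setminus T)+w(T\setminus X)\le W+\beta\,w(T\setminus X)\le W+\beta A.$$
If $i$ is the last ratio step in $T$, then $A\le a_i+w_i$ and $\alpha a_i\le w(T)-w_i$. So $\alpha A\le w(T)+\beta w_{\max}$, which also holds when $A=0$. The two bounds give $w(T)\le\alpha W+\beta^2w_{\max}$. The first $K$ units therefore cost at most $\alpha W+2w_{\max}$.

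For the lower bound, take $\mathcal T(\kappa,N)$ with $W=N\ge\kappa$. Suppose that $r$ of the first $N$ listed units are costly. If $r\ge N/\kappa$, these $N$ units cost at least $(2-1/\kappa)N$, and we take $K=N$. Otherwise take $K=\lfloor N/\kappa\rfloor$, so that $\mathrm{OPT}(W)=N$. An adequate prefix then contains the first $N$ units and costs at least $(N-r)+N\ge(2-1/\kappa)N$. ∎

## 5 Lagrangian characterization of a core

Once coverage has been secured, it is best to continue in ratio order. The problem is therefore to choose the units at the head of the list, which we call its *core*.

**Definition 2 (Completion cost).** For $z\in[0,1]^n$ and $t\in[0,\bar v]$, let
$$M(z,t)=\min\{w(y):z\le y\le\mathbf 1,\ v(y)\ge t\}.$$

Put $\Phi(\theta)=\sum_i(\theta v_i-w_i)_+$ and $\Theta=\{0\}\cup\{w_i/v_i:v_i>0\}$.

**Lemma 1 (Dual form).** *We have*
$$M(z,t)=\max_{\theta\in\Theta}\Big\{\theta t-\Phi(\theta)+\sum_iz_i(w_i-\theta v_i)_+\Big\}.\tag{1}$$
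*In particular, $M$ is convex in $z$.*

*Proof.* Attach a multiplier $\theta\ge0$ to $v(y)\ge t$. Minimizing the Lagrangian over each $y_i\in[z_i,1]$ gives the expression in braces. By linear programming duality, $M$ is its maximum over $\theta\ge0$. The expression is piecewise linear, with breakpoints in $\Theta$ and final slope $t-\bar v\le0$. ∎

**Lemma 2 (From a fractional core to a list).** *For every $z\in[0,1]^n$ there is a list which, for every $t\in[0,\bar v]$, has a prefix $T$ with*
$$|T|\ge|z|,\qquad v(T)\ge t,\qquad w(T)\le M(z,t)+2w_{\max}.$$

*Proof.* Visit the coordinates in the order $n,n-1,\dots,1$. Whenever two visited coordinates are fractional, move mass from the costlier to the cheaper until one is integral. At the end, round up the remaining fractional coordinate, if any. This gives a set $B$ with $|B|\ge|z|$.

Just after $j$ has been processed, the total cost of the coordinates $j,\dots,n$ has not increased. At most one of them is fractional, and only that one can change later. Hence
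$$w(B\cap\{j,\dots,n\})\le\sum_{i\ge j}w_iz_i+w_{\max}\quad\text{for all }j.$$
Now $(w_i-\theta v_i)_+=w_i\int_0^1\mathbf 1\{\theta v_i/w_i<u\}\,du$, and each set $\{i:\theta v_i/w_i<u\}$ is a final segment of the indices. Integrating and using (1) gives $M(B,t)\le M(z,t)+w_{\max}$.

List $B$ first and the other units in index order. By Dantzig's rule, $M(B,t)$ is attained by a prefix containing $B$ together with a fraction of the next unit. Rounding that fraction up costs at most $w_{\max}$. ∎

## 6 Characterizing the best single list

Define
$$\alpha^*(\gamma,\eta,\kappa)=\max\Big\{\eta,\ \max_{1\le x\le\kappa}\frac{x\,(\gamma+\eta(x-1))}{x^2-x+1}\Big\}.$$
The inequality $\alpha\ge\alpha^*$ is equivalent to
$$\alpha\ge\eta\qquad\text{and}\qquad\gamma x-\alpha\le(\alpha-\eta)\,x(x-1)\quad\text{for all }x\in[1,\kappa].\tag{2}$$
Taking $x=1$ shows that it implies $\alpha\ge\gamma$. For $\theta\ge0$, put
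$$g_i(\theta)=\alpha w_i-\eta\theta v_i,\qquad\psi_i(\theta)=(\theta v_i-w_i)_+-(-g_i(\theta))_+.$$
Under (2) we have $\psi_i\ge0$, because $-g_i(\theta)\le\eta(\theta v_i-w_i)$ and $\eta\le1$.

We first solve a problem with one required seat, and then divide the general problem into $K$ such problems.

### 6.1 One seat

**Lemma 3 (One-seat inequality).** *Assume (2). Let $Y$ be a set of units, and let $h$ have the largest ratio $v_i/w_i$ in $Y$. There is a probability vector $p$ on $Y$ such that*
$$\gamma\sum_ip_i(w_i-\theta v_i)_+\le\psi_h(\theta)+g_y(\theta)_+\qquad\text{for all }\theta\ge0,\ y\in Y.\tag{3}$$

*Proof.* Let $a$ be a cheapest unit of $Y$. Rescale all costs and values by a common factor so that $w_a=1$. If $v_h=0$, all values in $Y$ vanish and the point mass at $a$ works. Otherwise put
$$\theta_0=w_h/v_h,\qquad\ell_i=w_i-\theta_0v_i\in[0,w_i]\quad(i\in Y).$$
Let $b$ minimize $g_i(\theta_0)$ over $Y$. Write $x=w_b\in[1,\kappa]$ and
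$$D=g_b(\theta_0)=(\alpha-\eta)x+\eta\ell_b.$$

*Step 1: Choice of $p$.* We find $p$ with
$$\gamma\,w(p)\le\alpha,\qquad\gamma\sum_ip_i\ell_i\le D.\tag{4}$$
If $\gamma x\le\alpha$, take the point mass at $b$, since $\gamma\ell_b\le\alpha\ell_b\le D$.

Otherwise put mass $s=(\alpha/\gamma-1)/(x-1)\in[0,1)$ on $b$ and mass $1-s$ on $a$. Then $\gamma w(p)=\alpha$. As $\ell_a\le1$, it remains to check that
$$\gamma(1-s)+\gamma s\ell_b\le(\alpha-\eta)x+\eta\ell_b.$$
Both sides are affine in $\ell_b\in[0,x]$. At $\ell_b=0$ the inequality is (2), because $\gamma(1-s)=(\gamma x-\alpha)/(x-1)$. At $\ell_b=x$ it reads $\alpha\le\alpha x$.

*Step 2: The range $\theta\le\theta_0$.* Here the left side of (3) is affine in $\theta$. By (4), it is at most $g_y(\theta)$ at both $0$ and $\theta_0$, and hence in between. Since $\psi_h\ge0$, (3) follows.

*Step 3: The range $\theta>\theta_0$.* The left side of (3) is nonincreasing in $\theta$, so it is at most $D$. The right side equals
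$$(\theta-\theta_0)v_h-(-g_h(\theta))_++g_y(\theta)_+.$$
We show that this is at least $D$. Every $i\in Y$ with $v_i\le v_h$ satisfies
$$(\theta-\theta_0)v_h+g_i(\theta)\ge g_i(\theta_0)\ge D.\tag{5}$$
If $g_h(\theta)\le0$, apply (5) to $h$. If $g_h(\theta)>0$ and $v_y\le v_h$, apply it to $y$. If $g_h(\theta)>0$ and $v_y>v_h$, then $w_y\ge\theta_0v_y$ gives $g_y(\theta)\ge(v_y/v_h)g_h(\theta)\ge g_h(\theta)$, and we again apply (5) to $h$. ∎

### 6.2 From one seat to $K$ seats

One-seat solutions cannot simply be added, since several seats might select the same unit. We therefore divide the dual problem among the seats, using the following fact.

**Lemma 4 (Seat decomposition).** *For every $\varphi\in\mathbb R^n$ there are numbers $f_1,\dots,f_K$ such that:*

1. *$\sum_jf_j$ is the sum of the $K$ smallest coordinates of $\varphi$;*
2. *$f_j\le\varphi_j$ for each $j\le K$;*
3. *every set $X$ of $K$ units can be enumerated as $y_1,\dots,y_K$ with $y_j\ge j$ and $\varphi_{y_j}\ge f_j$.*

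*Proof.* Let $\varphi_{(K)}$ be the $K$th smallest coordinate and put $f_1=\min\{\varphi_1,\varphi_{(K)}\}$. The sum of the $K$ smallest coordinates equals $f_1$ plus the sum of the $K-1$ smallest among $\varphi_2,\dots,\varphi_n$.

Given $X$, take $y_1=1$ if $1\in X$. Otherwise let $y_1$ maximize $\varphi$ on $X$. In both cases $\varphi_{y_1}\ge f_1$ and $X\setminus\{y_1\}\subseteq\{2,\dots,n\}$. Continue inductively on $\{2,\dots,n\}$ with $K-1$ seats. The numbers $f_j$ so obtained do not depend on $X$. ∎

### 6.3 The budget–coverage–welfare frontier

**Theorem 1 (Exact price of a single list).** *Let $\alpha=\alpha^*(\gamma,\eta,\kappa)$.*

*(a) Every population with cost ratio at most $\kappa$ has, for each $K$, a list that $(\alpha,\gamma,\eta)$-serves all feasible budgets.*

*(b) There is $x\in[1,\kappa]$ such that, for every $K$ and every list of $\mathcal T(x,K)$, all adequate prefixes cost at least $\alpha W$ at one of the budgets $W\in\{K,xK\}$.*

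*Proof.* *Step 1: A sufficient condition.* Define
$$R(\theta)=\Phi(\theta)+\min_{z\in P}\{\alpha w(z)-\eta\theta v(z)\}.$$
Suppose that $z^\circ\in P$ satisfies
$$\gamma\sum_iz_i^\circ(w_i-\theta v_i)_+\le R(\theta)\qquad\text{for all }\theta\in\Theta.\tag{6}$$
By (1), $M(\gamma z^\circ,\eta v(z))\le\alpha w(z)$ for every $z\in P$. Lemma 2, applied to $\gamma z^\circ$, then gives (a).

*Step 2: Minimax.* Let $\theta$ have an arbitrary distribution on the finite set $\Theta$, and put $\varphi_i=\gamma\,\mathbb E(w_i-\theta v_i)_+\ge0$. By the minimax theorem, (6) has a solution in $P$ if, for every such distribution,
$$\min_{z\in P}\sum_i\varphi_iz_i\le\mathbb E\,R(\theta).\tag{7}$$
The left side equals $\sum_jf_j$, with $f_j$ as in Lemma 4.

*Step 3: Division among seats.* For $j\le K$, let $Y_j=\{i\ge j:\varphi_i\ge f_j\}$. This set contains $j$, and $j$ has the largest ratio in it. Let $p^j$ be the vector given by Lemma 3 for $Y_j$ and $h=j$. It does not depend on the realization of $\theta$.

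Fix $\theta$. Let $X$ consist of $K$ units with the smallest $g_i(\theta)_+$, enumerated as in Lemma 4, so that $y_j\in Y_j$. For $z\in P$,
$$\sum_iz_ig_i(\theta)\ge\sum_{i\in X}g_i(\theta)_+-\sum_{i=1}^n(-g_i(\theta))_+.$$
Using $\psi_i\ge0$ and then (3), we obtain
$$R(\theta)\ge\sum_{j=1}^K\big[\psi_j(\theta)+g_{y_j}(\theta)_+\big]\ge\gamma\sum_{j=1}^K\sum_ip_i^j(w_i-\theta v_i)_+.$$
Taking expectations gives $\mathbb E R(\theta)\ge\sum_j\sum_ip_i^j\varphi_i\ge\sum_jf_j$. This proves (7), and hence (a).

*Step 4: Lower bound.* Fix $x\in[1,\kappa]$ and a list of $\mathcal T(x,K)$. Suppose that $r$ of its first $\lceil\gamma K\rceil$ units are cheap. Let $T_1$ and $T_2$ be adequate for $W_1=K$ and $W_2=xK$. Both contain those first units, and $\mathrm{OPT}(W_2)=xK$. Therefore
$$w(T_1)\ge\gamma xK-(x-1)r,\qquad w(T_2)\ge r+\eta xK.$$
It follows that $w(T_2)\ge\eta W_2$ and
$$\frac{w(T_1)+(x-1)w(T_2)}{W_1+(x-1)W_2}\ge\frac{x(\gamma+\eta(x-1))}{x^2-x+1}.$$
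Take $T_1,T_2$ shortest, and choose $x$ to maximize the right side. ∎

**Corollary 1 (Closed forms).** *For $\gamma=\eta=1$, the exact factor is $\kappa^2/(\kappa^2-\kappa+1)$ if $\kappa\le2$, and $4/3$ if $\kappa\ge2$. With arbitrary costs, the guarantee $(\alpha,\gamma,\eta)$ is attainable in every population if and only if*
$$\alpha\ge\max\{\gamma,\eta\}\qquad\text{and}\qquad\sqrt{\alpha-\gamma}+\sqrt{\alpha-\eta}\ge\sqrt\alpha.\tag{8}$$

*Proof.* The function $x^2/(x^2-x+1)$ increases on $[1,2]$ and decreases afterwards. For the second claim, substitute $q=1-1/x$. Then (2) holds for all $\kappa$ exactly when $\alpha\ge\max\{\gamma,\eta\}$ and
$$\frac{\alpha-\gamma}{q}+\frac{\alpha-\eta}{1-q}\ge\alpha\qquad\text{for all }q\in(0,1).$$
The infimum of the left side is $(\sqrt{\alpha-\gamma}+\sqrt{\alpha-\eta})^2$. ∎

**Remark 1 (Economic interpretation).** With $\alpha=1$, a list can always secure three quarters of both the required coverage and the optimal welfare. If full coverage is demanded, it can guarantee no positive share of welfare. A contingency reserve changes this quickly. For $1\le\alpha\le4/3$, the best welfare share under full coverage is $2\sqrt{\alpha(\alpha-1)}-(\alpha-1)$. Reserves of 1%, 10% and 20% thus secure about 19%, 56% and 78%.

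**Remark 2 (Harmful treatments).** Take $K$ units with $(w,v)=(1,-1)$ and $K$ units with $(w,v)=(\kappa,1)$. To match the optimum at $W=\kappa K$, a list must place all the costly units first. It then spends $\kappa W$ at $W=K$. Without Assumption 1, therefore, no factor independent of $\kappa$ exists.

### 6.4 General coverage requirements

Programs often impose separate quotas by region, age or income. For fractional allocations, such requirements do not worsen (8), however many there are and however they overlap.

**Theorem 2 (Convex requirements).** *Let $Q\subseteq[0,1]^n$ be nonempty, compact and convex, and assume (8). There is $z^\circ\in Q$ such that*
$$M(\gamma z^\circ,\eta v(z))\le\alpha\,w(z)\qquad\text{for all }z\in Q.$$

*Proof.* Define $R_Q$ as $R$, with $Q$ in place of $P$. As in Steps 1 and 2 above, it suffices to prove $A\le\mathbb E R_Q(\theta)$ for each distribution of $\theta$, where $A=\min_{z\in Q}\sum_i\varphi_iz_i$. Since $R_Q\ge\sum_i\psi_i\ge0$, we may assume $A>0$.

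For a large integer $N$, split unit $i$ into $n_i=\lfloor N\varphi_i\rfloor+1$ pieces, each of cost $w_i/n_i$ and value $v_i/n_i$. Require that $K'=\lfloor NA\rfloor$ pieces be treated. Splitting changes neither $\Phi$ nor $\Theta$. Every $z\in Q$ treats $\sum_in_iz_i\ge K'$ pieces, so the function $R'$ of the new population satisfies $R'\le R_Q$.

Each piece of unit $i$ has coefficient $\varphi_i/n_i$ in (7). An allocation that treats at least $K'$ pieces, including a share $z_i$ of those of unit $i$, has $\sum_i\varphi_iz_i\ge(K'-n)/N$. By (8), inequality (7) holds in the new population whatever its cost ratio. Hence
$$(K'-n)/N\le\mathbb E R'(\theta)\le\mathbb E R_Q(\theta).$$
Let $N\to\infty$. ∎

Completing $\gamma z^\circ$ in ratio order gives nested allocations. If $Q$ is defined by lower quotas, all of them meet a share $\gamma$ of every quota.

### 6.5 The *core-then-ratio* implementation

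Condition (6) is linear in the core, so the list of Theorem 1 can be computed in polynomial time.

> **Algorithm 1 (Core-then-ratio).**
>
> 1. *Input.* Values, costs, the coverage level $K$, and a target $(\alpha,\gamma,\eta)$.
> 2. *Right-hand sides.* For each $\theta\in\Theta$, compute $R(\theta)$ by adding to $\Phi(\theta)$ the $K$ smallest numbers $g_i(\theta)$ and all remaining negative ones.
> 3. *Core.* Maximize $|z|$ over $z\in[0,1]^n$ subject to $\sum_iz_i(w_i-\theta v_i)_+\le R(\theta)$ for all $\theta\in\Theta$. Report failure if no solution has $|z|\ge\gamma K$.
> 4. *Output.* Round $z$ as in Lemma 2. List the resulting set first and the other units in ratio order.

The algorithm succeeds whenever $\alpha\ge\alpha^*$. It also succeeds whenever some list achieves the target on the given population without the additive term. Indeed, by (1), the first $\lceil\gamma K\rceil$ units of that list are feasible in Step 3.

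**Remark 3 (A convex threshold rule).** Let $\mu_\theta\ge0$ be optimal multipliers in Step 3. Unit $i$ belongs to the core if $\sum_\theta\mu_\theta(w_i-\theta v_i)_+<1$, and is excluded if this sum exceeds 1. A known budget selects a half-plane of cost–value pairs (Cerulli, 2026). With an unknown budget, the core is selected by a convex region.

## 7 Menus of lists

Suppose now that the agency prepares $m$ lists and uses one of them once the budget is known. We take $\gamma=\eta=1$ and allow arbitrary costs.

For $t\in[0,\bar v]$, let
$$C(t)=\min\{w(z):z\in P,\ v(z)\ge t\},\qquad U(t)=M(0,t)$$
be the least costs of welfare $t$ with and without the coverage requirement. Both functions are continuous, nondecreasing and piecewise linear, with $0\le U\le C$ and $C>0$. Fix a minimizer $z_t$ for each $C(t)$.

### 7.1 The range served by one list

**Lemma 5 (Cost of topping up).** *For $s,t\in[0,\bar v]$,*
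$$M(z_s,t)\le C(s)+(U(t)-U(s))_+.$$

*Proof.* We may assume $t>v(z_s)$. Let $y$ attain $U(t)$. The vector $(y-z_s)_+$ has value at least $t-v(z_s)$, so we can choose $0\le q\le(y-z_s)_+$ with exactly that value. Then $y-q$ has value at least $v(z_s)\ge s$ and costs at least $U(s)$. Hence $w(q)\le U(t)-U(s)$, and $z_s+q$ is feasible for $M(z_s,t)$. ∎

**Lemma 6 (A core for an interval).** *Let $\beta>0$, $\alpha=1+\beta$, $d\in[0,1]$ and $d'=\beta+\sqrt{\alpha(\beta+d^2)}$. Suppose that $[a,b]\subseteq[0,\bar v]$ satisfies*
$$U(a)\ge(1-d'^2)C(a),\qquad U(t)\le(1-d^2)C(t)\quad\text{for }t\in[a,b].$$
*Let $s(\xi)$ be the smallest minimizer of $C-\xi U$ on $[a,b]$. Then*
$$z^\circ=\alpha\int_0^{1/\alpha}z_{s(\xi)}\,d\xi$$
*belongs to $P$ and satisfies $M(z^\circ,t)\le\alpha C(t)$ for all $t\in[a,b]$.*

*Proof.* The function $s$ is a step function, so $z^\circ$ is a finite convex combination of points of $P$. Normalize $C(a)=1$ and put
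$$h=U-U(a),\qquad L(\xi)=\min_{[a,b]}(C-\xi h).$$
Then $L$ is concave and piecewise linear, with $L(0)=1$ and $L\le1$. Moreover, $h(s(\xi))$ is nondecreasing in $\xi$ and equals $-L'(\xi)$ almost everywhere.

*Step 1: Reduction to the cost of the core.* By convexity of $M$ and Lemma 5,
$$\frac{M(z^\circ,t)}{\alpha}\le J+\int_0^{1/\alpha}\big(h(t)-h(s(\xi))\big)_+\,d\xi,\qquad J:=\int_0^{1/\alpha}C(s(\xi))\,d\xi.$$
The difference $h(t)-h(s(\xi))$ is positive exactly on an initial interval, possibly empty, whose length we call $\zeta$. Its positive part therefore integrates to $\zeta h(t)+L(\zeta)-1\le C(t)-1$. It remains to prove $J\le1$.

*Step 2: A bound on $J$.* Put $x=C(s(1/\alpha))$ and $H=h(s(1/\alpha))$. Then $L(\xi)\le x-\xi H$, with equality at $\xi=1/\alpha$. For $\xi\le1/\alpha$, this gives $C(s(\xi))=L(\xi)+\xi h(s(\xi))\le x$. So $J\le1$ if $x\le\alpha$.

Suppose $x>\alpha$. From $L(1/\alpha)\le1$ we get $H\ge\alpha(x-1)>0$. Integrating by parts and using $L(\xi)\le\min\{1,x-\xi H\}$,
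$$J=\int_0^{1/\alpha}(L-\xi L')\,d\xi=2\int_0^{1/\alpha}L\,d\xi-\frac{L(1/\alpha)}{\alpha}\le\frac x\alpha-\frac{(x-1)^2}{H}.$$
It thus suffices to show that $(x-\alpha)H\le\alpha(x-1)^2$.

*Step 3: Completing the square.* Put $r=\sqrt{\beta+d^2}$ and $y=x-\alpha>0$. Expanding $d'=\beta+\sqrt\alpha\,r$ gives
$$d'^2-d^2=\beta(\sqrt\alpha+r)^2=\frac\beta\alpha(1+d')^2.\tag{9}$$
By the hypotheses on $[a,b]$,
$$H\le(1-d^2)x-(1-d'^2)=(\alpha-r^2)(y+\beta)+\beta(\sqrt\alpha+r)^2.$$
Consequently,
$$\alpha(x-1)^2-yH\ge r^2y^2-2\beta\sqrt\alpha\,ry+\alpha\beta^2=(ry-\beta\sqrt\alpha)^2\ge0.\qquad∎$$

### 7.2 The exact factor

For $\beta>0$, define the strictly increasing sequence
$$d_0=0,\qquad d_{j+1}=\beta+\sqrt{(1+\beta)(\beta+d_j^2)}.$$
For $m\ge1$, the number $d_m$ is continuous and strictly increasing in $\beta$. It tends to 0 as $\beta\to0$ and is at least 1 at $\beta=1/3$. Let $\beta_m$ be the unique value for which $d_m=1$, and put $\alpha_m=1+\beta_m$. Then $\alpha_1=4/3$, $\alpha_2\approx1.177$ and $\alpha_3\approx1.121$.

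**Theorem 3 (Exact price of $m$ lists).**

*(a) For every population and every $K$, the feasible budgets can be divided into at most $m$ intervals, each served by one list with factor $\alpha_m$.*

*(b) There are $m+1$ types with the following property. With $K$ units of each type, and for any $m$ lists, there is a feasible budget $W\ge K$ at which all adequate prefixes of all the lists cost at least $\alpha_mW$.*

*(c) The factors satisfy*
$$\frac{2\ln2-1}{m+3}\le1-\frac1{\alpha_m}\le\frac{2\ln2-1}{m}.$$

*Proof.* Write $\alpha=\alpha_m$, $\beta=\beta_m$ and $\sigma_j=d_{m-j}$. Then $1=\sigma_0>\dots>\sigma_m=0$. For $j<m$ we have $\sigma_j>\beta$ and
$$(\sigma_j-\beta)^2=\alpha(\beta+\sigma_{j+1}^2).\tag{10}$$

(a) If $\bar v=0$, list the units by increasing cost. Otherwise, for $j<m$, let $t_j$ be the smallest $t$ with $U(t)\ge(1-\sigma_j^2)C(t)$, or $\bar v$ if there is none. Put $t_m=\bar v$. Then $0=t_0\le t_1\le\dots\le t_m$.

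Each nondegenerate interval $[t_j,t_{j+1}]$ satisfies the hypotheses of Lemma 6 with $d=\sigma_{j+1}$ and $d'=\sigma_j$. The first hypothesis holds by the definition of $t_j$. The second follows from the minimality of $t_{j+1}$ and continuity, or from $U\le C$ when $j=m-1$. Turn each resulting core into a list by Lemma 2.

Assign a budget $W$ to the first such interval containing $t=\mathrm{OPT}(W)$. Since $C(t)\le W$, its list serves $W$. Since $\mathrm{OPT}$ is nondecreasing, the budgets assigned to each list form an interval.

(b) For $j=0,\dots,m$, let type $j$ have cost $x_j$ and value $x_j-\ell_j$, where
$$x_0=1,\qquad x_{j+1}=\frac{\alpha\sigma_j}{\sigma_j-\beta}\,x_j,\qquad\ell_j=\sigma_j^2x_j.$$
The costs increase with $j$, and $0\le\ell_j\le x_j$. Using (10), for $j<m$,
$$\ell_{j+1}+\beta x_{j+1}=x_j\sigma_j(\sigma_j-\beta),\qquad\ell_{j+1}+\sigma_jx_{j+1}=x_j\sigma_j(1+\sigma_j)=\ell_j+\sigma_jx_j.\tag{11}$$
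So the polygon through the points $(x_j,\ell_j)$ has increasing slopes $-\sigma_j$ and is convex. Every type $i$ therefore satisfies
$$\ell_i+\sigma_jx_i\ge x_j\sigma_j(1+\sigma_j)\qquad(j<m).\tag{12}$$

Consider the $m+1$ budgets $W_j=Kx_j$. Treating all units of type $j$ shows that $\mathrm{OPT}(W_j)\ge K(x_j-\ell_j)$.

Suppose that a list has an adequate prefix for $W_i$ of cost below $\alpha W_i$, and let $i\le j<m$. Its first $K$ units form a set $B$ with $w(B)<\alpha Kx_j$. Summing (12) over $B$ and using (11),
$$w(B)-v(B)>Kx_j\sigma_j(\sigma_j-\beta)=K(\ell_{j+1}+\beta x_{j+1}).$$
Any prefix $T$ adequate for $W_{j+1}$ contains $B$, and no unit has value above its cost. Hence
$$w(T)\ge v(T)+w(B)-v(B)>K(x_{j+1}-\ell_{j+1})+K(\ell_{j+1}+\beta x_{j+1})=\alpha W_{j+1}.$$
Each list thus achieves a cost below $\alpha W$ at no more than one of the $m+1$ budgets. With $m$ lists, at least one budget remains.

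(c) Put $\varepsilon=\beta/\alpha=1-1/\alpha$. By (9),
$$m\varepsilon=\sum_{j=0}^{m-1}\frac{d_{j+1}^2-d_j^2}{(1+d_{j+1})^2}.$$
This is a lower Riemann sum for $\int_0^1(1+\sqrt u)^{-2}du=2\ln2-1$. Its mesh is at most $4\varepsilon$ by (9), and the integrand decreases by $3/4$ in total. Therefore $0\le2\ln2-1-m\varepsilon\le3\varepsilon$. ∎

## 8 Conclusion

A coverage requirement makes the optimal allocations non-nested, and the cost of imposing a waiting list on them can be computed exactly. The unbounded overspending of rank-and-cut is due to its choice of ranking. The part that no ranking can avoid is at most one third of the budget, and that much is already needed when costs differ by a factor of two. A list attaining this guarantee starts with a core chosen by one linear program and continues in cost-effectiveness order. With $m$ lists, the required reserve falls to about $0.386/m$ for large $m$.

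We have taken values and costs as given. Their estimation is not addressed here, nor is the exact factor for menus under a bound on cost heterogeneity.

## Appendix. A numerical illustration of the core-then-ratio list

Take $\mathcal T(2,300)$ with $K=300$. At the budget $W=300+b$, where $0\le b\le300$, the optimum treats $b$ costly units and $300-b$ cheap ones, and its welfare is $2b$. Each additional unit of money thus removes one person from the program.

Consider the list whose core consists of 200 cheap and 100 costly units, followed by the remaining costly units and then the remaining cheap ones. The table reports the cost of the shortest adequate prefix under three lists.

| Budget $W$ | $\mathrm{OPT}(W)$ | Rank-and-cut | Cheapest first | Core-then-ratio |
|---|---|---|---|---|
| 300 | 0 | 600 | 300 | 400 |
| 400 | 200 | 600 | 500 | 400 |
| 500 | 400 | 600 | 700 | 600 |
| 600 | 600 | 600 | 900 | 800 |
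| Largest ratio of cost to budget | | $2$ | $3/2$ | $4/3$ |

A core with fewer cheap units costs more than 400 at the smallest budget. A core with more cheap units forces spending above 800 at the largest.
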